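# LIMITS OF DC-DPM ON FINITE DATA: A $T^{-2}$ BARRIER AND THE ACCUMULATION OF LABEL ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer diffusion (DC-DPM) splits a finite data set into classes and merges one reverse kernel per class. Its Kullback-Leibler (KL) guarantee for $T$ steps contains a discretization term of order nearly $T^{-1/2}$ and a term $T\varepsilon$, where $\varepsilon$ is the $L^2$ error of the label network. We study how far these terms can be improved, for DDPM class kernels, exact denoisers and a fixed positive final noise level. For every finite data set and every partition in which some class has two distinct points, the output KL error with exact labels is at least $c/T^2$, where $c$ depends on the instance. This holds for both merging strategies and all time grids, including adaptive ones, and the order is attained. We then prove worst-case lower bounds for label errors on grids uniform in signal-to-noise ratio. Let $M$ bound the data diameter in units of the final noise, and let $S=\min\{T,M^2\}$ be large. With two classes whose probabilities are bounded below, the sharp label term is $S\varepsilon^2$ for $e^{-cS}\le\varepsilon^2\le1/S$. Without that lower bound, the total variation error can be of order $T\varepsilon$ for large $T\le\min\{1/\varepsilon,\,cM^2/\log(1/\varepsilon)\}$, which is also sharp. As a result, one fixed model can be accurate with few steps, fail with more, and be accurate again with still more.

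## 1 INTRODUCTION

Diffusion models generate samples by reversing a noising process in finitely many steps (Ho et al., 2020). Their convergence is now understood under weak assumptions on the data (Chen et al., 2023; Benton et al., 2024).

The DC-DPM paper, cited below as [DC], replaces the usual Gaussian reverse kernel by a mixture indexed by a partition of the data. It proves convergence for every partition, and its bound raises two questions. First, the partition and the time grid are free choices. Could they be tuned to the data so that the errors of different steps cancel? Second, the error of the label network is multiplied by the number of steps, which [DC] identifies as a weakness of the bound. Does this error really accumulate?

Earlier lower bounds do not answer either question. Jiao et al. (2025) bound the output error from below for a Gaussian target and a standard schedule. Lower bounds on the divergence between whole trajectories (Chen et al., 2023) leave room for cancellation in the output. Query lower bounds (Xun & Price, 2026) concern specially built targets with inexact scores.

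In this paper, we answer both questions for the output distribution, with DDPM class kernels and exact denoisers. For the first, we show that the sampler always underestimates one exponential moment, and that all steps contribute to the deficit with the same sign. This gives a $T^{-2}$ barrier on each individual finite data set, unless every class is a single point.

For the second, we construct two examples on uniform grids. One satisfies the assumptions of [DC] and shows that the factor $T$ cannot be removed uniformly over data sets. The other drops the assumed lower bound on label probabilities. It shows that the two training losses of [DC], which have the same minimizer, need quadratically different accuracies.

The Appendix contains complete proofs of the Propositions.

## 2 BACKGROUND: DC-DPM AND ITS ERROR BOUND

### 2.1 REVERSE KERNELS AND MERGING STRATEGIES

The data form a finite list in $\mathbb R^d$, with repetitions allowed, divided into $L$ nonempty classes. Let $X$ be a uniformly random entry and $\ell$ its class. The noisy state is $x_t=\alpha_tX+\sigma_t\xi$, where $\alpha_t^2+\sigma_t^2=1$ and $\xi$ is standard Gaussian.

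We use the signal-to-noise ratio $\gamma=\alpha_t^2/\sigma_t^2$ as time and $y=\alpha_tx_t/\sigma_t^2$ as state (Montanari, 2023). The exact reverse process then becomes

$$Y(\gamma)=\gamma X+B(\gamma),$$

where $B$ is a Brownian motion independent of $X$. As in the analysis of [DC], sampling starts at $t=1$, where $\gamma=0$, and ends at a fixed $t_{\min}>0$. We rescale the data so that it ends at $\gamma=1$. The target is the law $p$ of $Y(1)$. These changes of variables preserve all divergences at the output.

Define

$$Z_\gamma(y)=\mathbb E\exp\big(\langle X,y\rangle-\gamma|X|^2/2\big).$$

Given $Y(\gamma)=y$, the vector $X$ has mean $\nabla\log Z_\gamma(y)$ and covariance $\nabla^2\log Z_\gamma(y)$. We write $a^l(\gamma,y)$ for the posterior probability of class $l$, $\nu^l$ for the posterior within that class, and $m^l(\gamma,y)$ for the mean of $\nu^l$.

On a grid $0=\gamma_0<\dots<\gamma_T=1$ with steps $\Delta_j=\gamma_{j+1}-\gamma_j$, Algorithms 3 and 4 of [DC] with exact denoisers read

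$$Y_0=0,\qquad Y_{j+1}=Y_j+\Delta_j\,m^{l_j}(\gamma_j,Y_j)+\sqrt{\Delta_j}\,\xi_j,\tag{1}$$

with independent standard Gaussian vectors $\xi_j$. *Label diffusion* (LD) draws $l_j$ from $a(\gamma_j,Y_j)$ at every step. The *fixed class* strategy (FC) draws one label from the law of $\ell$ and keeps it.

We write $q$ for the law of $Y_T$. When LD uses a label network $\hat a$ in place of $a$, we write $\hat q$. The *uniform grid* is $\gamma_j=j/T$.

### 2.2 THE EXISTING BOUND

With exact denoisers, Corollary 3 of [DC] states that

$$\mathrm{KL}(p\|\hat q)\le C_1|\mathcal D|^{(1-\beta)/2}+C_3T\varepsilon\tag{2}$$

for $0<\beta<1$ and small mesh $|\mathcal D|$ in the variable $t$. The constant $C_3$ in its proof depends only on $L$ and on a lower bound for the label probabilities.

We need a way to separate label error from discretization error. Let $P_j^l$ be the exact kernel of class $l$ at step $j$, and let $Q_j^l$ be its Gaussian replacement in (1). Set

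$$\mathcal E=\sum_{j<T}\mathbb E\sum_l a^l\,\mathrm{KL}(P_j^l\|Q_j^l),$$

with each term evaluated at $(\gamma_j,Y(\gamma_j))$. By the chain rule, $\mathrm{KL}(p\|q)\le\mathcal E$ for both strategies.

Reeves & Pfister (2025, Theorem 1) prove that, for a single class, the KL divergence between the exact chain and the chain (1) is at most $\frac12\max_j\Delta_j\operatorname{tr}\operatorname{Cov}(X)$. Averaging over classes gives

$$\mathcal E\le\tfrac12\max_j\Delta_j\;\mathbb E|X|^2.\tag{3}$$

We also use the Hellinger distance, normalized as $H^2(p,q)=\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

## 3 METHOD

We treat the discretization term first and the label term afterwards. The following assumptions are taken from [DC].

**Assumption 1** *The rescaled data have diameter at most $M$.*

In the original units, $M^2$ bounds the squared diameter times the final signal-to-noise ratio.

**Assumption 2** *The output of $\hat a$ is a probability vector, and $\mathbb E\big[(\hat a^l-a^l)^2(\gamma,Y(\gamma))\big]\le\varepsilon^2$ for all $l$ and all $\gamma\in[0,1]$.*

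This is the error controlled by the squared loss in Algorithm 2 of [DC].

**Assumption 3** *All $a^l$ and $\hat a^l$ are bounded below by a constant $C_a>0$.*

Assumption 3 is restrictive. As $y$ tends to infinity in a direction that exposes a vertex of the convex hull of the data, $a^l$ tends to zero for every class that lacks this vertex. The assumption therefore fails whenever $L\ge2$ and the classes have disjoint supports. We give results both with and without it.

### 3.1 THE DISCRETIZATION ERROR OF EVERY INSTANCE

If each class consists of copies of one point, then both samplers are exact. In every other case there is a barrier.

**Proposition 1** *Suppose that some class contains two distinct points. There is $c>0$, depending only on the rescaled data and the partition, such that LD and FC with exact labels satisfy*

$$\mathrm{KL}(p\|q)\ge H^2(p,q)\ge c/T^2$$

*for every $T\ge1$ and every grid. The bound also holds if each $\Delta_j$ is chosen after observing $Y_0,\dots,Y_j$, provided that $\gamma=1$ is reached within $T$ steps.*

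The proof follows the conditional expectation of $e^{\langle z,Y(1)\rangle}$ along the sampler. This function need not be convex. For a long vector $z$ in general position, however, it satisfies a strict Jensen inequality on the data (Lemma 1). Replacing a class posterior by its mean then loses an amount of order $\Delta_j^2$, and no other step can compensate.

**Proposition 2** *Under Assumption 1, LD and FC with exact labels satisfy $\mathrm{KL}(p\|q)\le C/T^2$ on the uniform grid, where $C$ depends only on $d$ and $M$.*

The best order is therefore exactly $T^{-2}$ on every instance covered by Proposition 1.

For product data and $L=1$, both $p$ and $q$ are product measures on any deterministic grid. Additivity of KL gives a statement about ordinary DDPM.

**Corollary 1** *Let $L=1$, and let the $d$ coordinates of $X$ be independent uniform draws from a fixed finite list of real numbers, not all equal. Then $\mathrm{KL}(p\|q)\ge cd/T^2$ on every deterministic grid, with $c>0$ depending only on that list.*

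### 3.2 UPPER BOUNDS FOR THE LABEL ERROR

The next bounds follow from standard divergence inequalities. We record them so that the examples can be shown to be sharp. Let

$$\varepsilon_{\mathrm{CE}}=\sup_\gamma\mathbb E\,\mathrm{KL}\big(a(\gamma,Y(\gamma))\,\|\,\hat a(\gamma,Y(\gamma))\big)$$

be the excess cross-entropy loss of the label network.

**Proposition 3** *Under Assumptions 1 and 2, LD on the uniform grid satisfies*

$$\mathrm{KL}(p\|\hat q)\le\mathcal E+T\varepsilon_{\mathrm{CE}},\tag{4}$$

$$\mathrm{TV}(p,\hat q)\le\sqrt{\mathcal E/2}+LT\varepsilon/2,\tag{5}$$

$$\mathrm{KL}(p\|\hat q)\le2\mathcal E+L^2T\varepsilon^2\big(e^{M^2/T}-1\big).\tag{6}$$

Under Assumption 3 we have $\varepsilon_{\mathrm{CE}}\le L\varepsilon^2/C_a$. Using (4) for $T\le M^2$ and (6) otherwise gives

$$\mathrm{KL}(p\|\hat q)\le2\mathcal E+C(L,C_a)\min\{T,M^2\}\,\varepsilon^2.\tag{7}$$

### 3.3 MATCHING EXAMPLES

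The first example shows that (7) has the right dependence on $T$, $M$ and $\varepsilon$.

**Proposition 4** *There are absolute constants $c,C>0$ with the following property. Suppose $S=\min\{T,M^2\}\ge C$ and $e^{-cS}\le\varepsilon^2\le1/S$. There are a data list in dimension at most $S$, two classes and a label network satisfying Assumptions 1–3 with $C_a=1/16$, such that LD on the uniform grid has*

$$\mathrm{KL}(p\|\hat q)\ge cS\varepsilon^2\qquad\text{and}\qquad\mathcal E\le\tfrac1{100}\mathrm{KL}(p\|\hat q).$$

The second inequality confirms that the labels cause the error. In the example, a posterior probability crosses its middle range quickly and at an unpredictable time. An error confined to that range is small at each fixed time, but it affects the trajectories that cross.

Without Assumption 3, the accumulation can be much stronger.

**Proposition 5** *There are absolute constants $c,C>0$ with the following property. Suppose $T_0\ge C$ and $0<\varepsilon\le1/T_0$. Put $M^2=2400\,T_0\log(1/\varepsilon)$. There are a data list in dimension at most $CM^6$, two classes with disjoint supports, and a label network satisfying Assumptions 1 and 2, such that $\mathcal E\le\varepsilon^2$ on every deterministic grid, while LD on the uniform grid with $T_0$ steps has*

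$$\mathrm{TV}(p,\hat q)\ge cT_0\varepsilon.$$

This matches (5). In the example, one class is very rare and consists of many nearly orthogonal points. A wrong label pushes the state toward the point with which it already correlates most.

The push is small compared with the accumulated noise in any fixed direction. It is large compared with the fluctuations of the *maximum* correlation. One wrong label thus takes the state into a region so unlikely that Assumption 2 permits any prediction there.

## 4 CONSEQUENCES FOR SAMPLING AND TRAINING

### 4.1 THE ERROR IS NOT MONOTONE IN THE NUMBER OF STEPS

**Corollary 2** *Take the data and label network of Proposition 5 with $\varepsilon=1/T_0$, and run LD on the uniform grid with $T$ steps. Then:*

- *$\mathrm{TV}(p,\hat q)\le(T+1)/T_0$ for every $T$;*
- *$\mathrm{TV}(p,\hat q)\ge c$ for $T=T_0$;*
- *$\mathrm{KL}(p\|\hat q)\le C(\log T_0)/\sqrt{T_0}$ for every $T\ge4800\,T_0$.*

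The first statement is (5), and the second is Proposition 5. The third follows from (6), because $T(e^{M^2/T}-1)\le M^2e^{M^2/T}\le M^2\sqrt{T_0}$ in that range.

### 4.2 THE TWO TRAINING LOSSES NEED DIFFERENT ACCURACIES

Proposition 5 of [DC] shows that squared loss and cross-entropy have the same minimizer. Their approximate minimizers behave differently. Consider two classes, uniform grids and guarantees that hold over all data sets.

- Excess cross-entropy $o(1/T)$ makes the label term vanish, by (4). Excess $O(1/T)$ does not suffice, by Proposition 4 with $M^2=T$ and $\varepsilon^2=1/T$.
- Excess squared loss $o(1/T^2)$ makes the label term vanish, by (5). Excess $O(1/T^2)$ does not suffice, by Proposition 5.

## 5 RELATED WORK

First-order weak error expansions for Euler schemes are classical (Talay & Tubaro, 1990; Bally & Talay, 1996). Proposition 2 is a result of that type for mixture kernels. Such an expansion does not show that its leading term is nonzero, particularly when the grid is tuned to the target. Jiao et al. (2025) prove a $d/T^2$ lower bound for a Gaussian target under a standard schedule, and Koike (2026) gives Wasserstein lower bounds for Gaussian targets. Proposition 1 applies to all nondegenerate finite instances and all grids. Akhtar et al. (2026) study the different quantity of trajectory KL and its improvement through covariance matching.

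A second line of work concerns inexact networks. Sahu et al. (2026) control classifier guidance through cross-entropy, and Giapitzakis et al. (2026) study the accumulation of score errors. In our examples all denoisers are exact, and only the rule that chooses among them is wrong.

Both examples borrow known ingredients. Xun & Price (2026) use random codebooks that become visible at a hidden noise level. The paper [SA] mixes codebooks of geometrically increasing sizes into the uniform distribution on the cube, and the data in Proposition 4 follow that design. Proposition 5 uses the freezing of the random energy model (Derrida, 1981) and the small fluctuations of Gaussian maxima (Chatterjee, 2014). Our contribution in these two examples is the label network and the analysis of the resulting sampler.

## 6 CONCLUSION

With DDPM class kernels, the discretization term of DC-DPM improves to $T^{-2}$ and no further on any nondegenerate finite instance. Label errors can accumulate linearly in $T$, up to a scale set by the data diameter.

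Some questions remain. The constant in Proposition 1 may be very small, and the result does not cover learned variances or ODE samplers. The label examples are worst-case constructions on uniform grids. Without Assumption 3, we have not matched the upper bounds for $T$ between $M^2/\log(1/\varepsilon)$ and $M^2$.

# A PROOFS

Translating the data translates the target and the output equally. In A.1 and A.2 we therefore assume $|X|\le M$.

## A.1 PROOF OF PROPOSITION 1

**Lemma 1** *For each $M>0$ there is $K$ with the following property. Let $\nu$ have support of diameter at most $M$, mean $m$ and total variance $v=\operatorname{tr}\operatorname{Cov}\nu$. Suppose $|\langle z,x-x'\rangle|\ge K|x-x'|$ for all $x,x'$ in its support. Let $h>0$ be smooth, with*

$$|\nabla\log h-z|\le M,\qquad\nabla^2\log h\succeq-M^2I.\tag{8}$$

*Then, for all $y$ and $0\le\Delta\le1$,*

$$\mathbb E_{X\sim\nu}\,h(y+\Delta X)\ge(1+\Delta^2v)\,h(y+\Delta m).$$

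*proof.* Put $z'=\nabla\log h(y+\Delta m)$. By Taylor's theorem, $h(y+\Delta x)\ge h(y+\Delta m)e^{V(x)}$, where

$$V(x)=\Delta\langle z',x-m\rangle-\tfrac12\Delta^2M^2|x-m|^2.$$

We have $\mathbb EV(X)=-\Delta^2M^2v/2$. Take $K=2\kappa+M+M^3$, with $\kappa>0$ to be chosen. On the support of $\nu$,

$$|V(x)-V(x')|\ge2\kappa\Delta|x-x'|.$$

Let $\psi(s)=e^{-|s|}-1+|s|$. This function is even and convex, and $e^s\ge1+s+\psi(s)$. Moreover, $\psi(s)/s^2=\int_0^1(1-t)e^{-ts}dt$ decreases for $s>0$. For an independent copy $X'$,

$$\mathbb E\psi(V(X))\ge\mathbb E\psi\Big(\frac{V(X)-V(X')}2\Big)\ge\mathbb E\psi(\kappa\Delta|X-X'|)\ge2\Delta^2v\,\frac{\psi(\kappa M)}{M^2}.$$

Choose $\kappa$ so that $2\psi(\kappa M)/M^2\ge1+M^2/2$. Then $\mathbb Ee^{V(X)}\ge1+\Delta^2v$. $\square$

*proof of Proposition 1.* There are finitely many differences of data points, so some $z$ satisfies the hypothesis of Lemma 1 for all of them. Put $F(y)=e^{\langle z,y\rangle}$ and

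$$h_\gamma(y)=\mathbb E[F(Y(1))\mid Y(\gamma)=y]=e^{\langle z,y\rangle+(1-\gamma)|z|^2/2}\,\frac{Z_\gamma(y+(1-\gamma)z)}{Z_\gamma(y)}.$$

Here $\nabla\log h_\gamma-z$ is a difference of two posterior means, and $\nabla^2\log h_\gamma$ is a difference of two posterior covariances. Hence $h_\gamma$ satisfies (8).

So does $\bar h_j(y)=\mathbb Eh_{\gamma_{j+1}}(y+\sqrt{\Delta_j}\xi)$. Indeed, the log-gradient of a positive mixture is an average of log-gradients, and its log-Hessian dominates the corresponding average of log-Hessians.

Consider LD at state $Y_j=y$. The Markov property of the exact process gives

$$h_{\gamma_j}(y)=\sum_la^l\,\mathbb E_{\nu^l}\bar h_j(y+\Delta_jX).$$

Under (1), the conditional expectation of $h_{\gamma_{j+1}}(Y_{j+1})$ is instead $\sum_la^l\bar h_j(y+\Delta_jm^l)$. By Lemma 1, it is smaller by at least

$$\Delta_j^2\sum_la^l\operatorname{tr}\operatorname{Cov}(\nu^l)\,\bar h_j(y+\Delta_jm^l)\ge0.\tag{9}$$

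Let $r=M+\sqrt{2d}$. For $|y|\le r$, the posterior probability of every entry is bounded below, uniformly in $\gamma\in[0,1]$. Also $\bar h_j(y+\Delta_jm^l)\ge e^{-|z|(r+2M)}$. Since some class has two distinct points, (9) is at least $c_1\Delta_j^2$ on this ball, for some $c_1>0$.

Realize the noise in (1) as increments of one Brownian motion $B$. This is also possible for adaptive steps, since the $\gamma_j$ are then stopping times. We have $|Y_j-B(\gamma_j)|\le M$. By Doob's inequality, all $Y_j$ lie in the ball with probability at least $1/2$. On every trajectory, $\sum_j\Delta_j^2\ge1/T$. Summing (9) gives

$$\mathbb E_pF-\mathbb E_qF\ge c_1/(2T).\tag{10}$$

For FC, apply this argument to each class as a data set with $L=1$. Every class has a nonnegative deficit, and one has a deficit of order $1/T$. Averaging gives (10) with a different $c_1$.

Both $\mathbb E_pF^2$ and $\mathbb E_qF^2$ are at most $e^{2M|z|+2|z|^2}$. The Cauchy-Schwarz inequality gives

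$$(\mathbb E_pF-\mathbb E_qF)^2\le2H^2(p,q)\,(\mathbb E_pF^2+\mathbb E_qF^2),$$

which completes the proof. $\square$

## A.2 PROOF OF PROPOSITION 2

By convexity of KL, the claim for FC follows from the case $L=1$. We therefore treat LD. Constants depend only on $d$ and $M$. All expectations refer to the exact process, with $Y_j=Y(j\Delta)$, $\Delta=1/T$ and $U_j=Y_{j+1}-Y_j$.

**The one-step likelihood ratio.** At time $\gamma$ and state $y$, the sampler's increment density divided by the exact one is

$$\rho(y,u,\Delta)=\frac{Z_\gamma(y)}{Z_{\gamma+\Delta}(y+u)}\sum_la^le^{\langle m^l,u\rangle-\Delta|m^l|^2/2}.$$

Derivatives of positive order of $\log Z$, $\log a^l$ and $m^l$ are combinations of cumulants of bounded variables. Hence $\rho$, $1/\rho$ and all derivatives of $\rho$ up to order four are bounded by $Ce^{C|u|}$.

Let $W=\sum_la^l\operatorname{Cov}(\nu^l)$. At $(u,\Delta)=(0,0)$, for every $y$,

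$$\rho=1,\qquad\nabla_u\rho=0,\qquad\nabla_u^2\rho=-W,\qquad\partial_\Delta\rho=\tfrac12\operatorname{tr}W.\tag{11}$$

Thus $|\rho-1|\le C(|u|^2+\Delta)e^{C|u|}$. Put $\rho_j=\rho(Y_j,U_j,\Delta)$, taken at time $\gamma_j$. Conditionally on the past,

$$\mathbb E\rho_j=1,\qquad\mathbb E|\rho_j-1|^4\le C\Delta^4,\qquad\mathbb E\rho_j^s\le1+C\Delta^2\quad(s=4,-2).$$

The last bound follows by expanding $\rho^s$ to second order around $1$.

**Reduction to a sum.** Let $R_j=\prod_{i<j}\rho_i$. Then $\mathbb ER_j^4$ and $\mathbb ER_j^{-2}$ are bounded. For martingale differences $D_j$, Burkholder's inequality gives $\|\sum D_j\|_4^2\le C\sum\|D_j\|_4^2$.

Applying it to $R_j-1=\sum_{i<j}R_i(\rho_i-1)$ yields $\|R_j-1\|_4\le C\sqrt\Delta$. A second application yields

$$\Big\|R_T-1-\sum_j(\rho_j-1)\Big\|_4=\Big\|\sum_j(R_j-1)(\rho_j-1)\Big\|_4\le C\Delta.\tag{12}$$

**Conditioning on the output.** Suppose $T\ge2$. Given $Y_T=y$, the path is a Brownian bridge. Hence $U_j\sim\mathcal N(\Delta y,\Delta(1-\Delta)I)$, and $U_j$ is independent of $w=Y_j+\theta U_j$, where $\theta=\gamma_j/(1-\Delta)\le1$.

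Expand in $(u,\Delta)$ with $w$ and $\theta$ fixed. Since (11) holds at every state,

$$\rho(w-\theta u,u,\Delta)-1=-\tfrac12\big(u^\top W(w)u-\Delta\operatorname{tr}W(w)\big)+A_3(u)+\Delta A_1(u)+O\big((|u|^4+\Delta^2)e^{C|u|}\big).$$

Here $A_k$ is a homogeneous polynomial of degree $k$ with bounded coefficients. Each of the four terms on the right has expectation $O(\Delta^2e^{C|y|})$ over $U_j$. Therefore

$$\big|\mathbb E[\rho_j-1\mid Y_T]\big|\le C\Delta^2e^{C|Y_T|}.$$

The output density ratio is $r=q/p=\mathbb E[R_T\mid Y_T]$. Together with (12), the last bound gives $\|r-1\|_4\le C\Delta$. For $T=1$ this follows from $\mathbb ER_T^4\le C$. By Jensen's inequality, $\|1/r\|_2\le C$. Finally,

$$\mathrm{KL}(p\|q)\le\mathbb E\frac{(r-1)^2}r\le\|r-1\|_4^2\,\|1/r\|_2\le C\Delta^2.\qquad\square$$

## A.3 PROOF OF PROPOSITION 3

Consider three laws of the sequence of labels and states:

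- $P$ draws $l_j$ from $a$ and applies $P_j^{l_j}$;
- $Q$ draws $l_j$ from $a$ and applies $Q_j^{l_j}$;
- $\hat Q$ draws $l_j$ from $\hat a$ and applies $Q_j^{l_j}$.

Under $P$ the states follow the exact chain. The chain rule gives $\mathrm{KL}(P\|Q)=\mathcal E$ and $\mathrm{KL}(P\|\hat Q)\le\mathcal E+T\varepsilon_{\mathrm{CE}}$. This proves (4).

Put $r_j=\hat a^{l_j}/a^{l_j}$, so that $\hat Q=Q\prod_jr_j$. As densities,

$$\min(P,\hat Q)\ge\min(P,Q)\prod_j\min(1,r_j)\ge\min(P,Q)-P\sum_j(1-r_j)_+.$$

Also $\mathbb E_P(1-r_j)_+=\frac12\mathbb E_P\sum_l|\hat a^l-a^l|\le L\varepsilon/2$. Integration and Pinsker's inequality prove (5).

For (6), let $P_j,Q_j,\hat Q_j$ be the one-step kernels with the label summed out. The Donsker-Varadhan inequality, applied to $\log(Q_j/\hat Q_j)$, gives

$$\mathrm{KL}(P_j\|\hat Q_j)\le2\,\mathrm{KL}(P_j\|Q_j)+\chi^2(Q_j\|\hat Q_j).$$

We have $\chi^2(Q_j^l\|Q_j^k)=e^{|m^l-m^k|^2/T}-1$. By convexity, $\chi^2(Q_j^l\|\hat Q_j)\le e^{M^2/T}-1$. Since $Q_j-\hat Q_j=\sum_l(a^l-\hat a^l)(Q_j^l-\hat Q_j)$, the triangle inequality in $L^2(1/\hat Q_j)$ gives

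$$\chi^2(Q_j\|\hat Q_j)\le\Big(\sum_l|a^l-\hat a^l|\Big)^2\big(e^{M^2/T}-1\big).$$

Take expectations under $P$ and sum over $j$. By convexity, the terms $\mathrm{KL}(P_j\|Q_j)$ sum to at most $\mathcal E$. $\square$

## A.4 PROOF OF PROPOSITION 4

**The data.** Let $d=An$, where $A$ is a large absolute integer, and let $\pi\in[2^{-n},1/11]$ be rational. For $J=1,\dots,n$, book $J$ consists of $N_J=2^{n+J}$ *words* in $\{\pm1\}^d$. Assign masses as follows:

- each word of book $J$ has mass $\pi/(nN_J)$;
- the uniform distribution on $\{\pm1\}^d$ has mass $10\pi$;
- the origin has mass $1-11\pi$.

All masses are rational, so repetition turns this distribution into a finite list.

Let $b(\gamma)$ be the posterior probability that the chosen entry is a word. Its gradient in $y$ is $b(1-b)$ times a difference of two posterior means, and so has norm at most $2\sqrt d\,b$. Thus $b$ is a continuous martingale started at $\pi$, and by Itô's formula

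$$d\langle b\rangle\le4d\,b^2\,d\gamma.\tag{13}$$

**Lemma 2** *For a suitable $A$, an absolute $C_1\ge11$ and all large $n$, the words can be chosen so that*

$$\sup_{\gamma\le1}\Pr\big(b(\gamma)\in[\tfrac12,\tfrac78]\big)\le C_1\pi/n,\qquad\mathbb E\big[b(1)(1-b(1))\big]\le2^{-n}\pi.$$

*proof.* Write the density of $Y(\gamma)$ as $p^w+p^0$, where $p^w$ is the contribution of the words.

We begin with the second bound. At $\gamma=1$, we have $\mathbb E[b(1-b)]\le\int\sqrt{p^wp^0}$. There is an absolute $\rho<1$ such that, for each $x\in\{\pm1\}^d$, the affinity $\int\sqrt{fg}$ of $\mathcal N(x,I)$ with either $\mathcal N(0,I)$ or the smoothed cube is at most $\rho^d$. This holds because both affinities factor over coordinates.

There are fewer than $2^{2n+1}$ words, so subadditivity of the square root bounds the integral by $2^{2n+2}\rho^d$. Choose $A$ with $\rho^A\le2^{-6}$. The result is at most $4^{-n}\le2^{-n}\pi$, for any choice of words.

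For the first bound, draw all words independently and uniformly. Fix a smooth $\psi$ with $\mathbf 1_{[1/2,7/8]}\le\psi\le\mathbf 1_{[1/3,9/10]}$. For given words, let $\Psi(\gamma)=\mathbb E\psi(b(\gamma))$. Then

$$\Psi(\gamma)\le3\pi\Pr\Big(\frac b{1-b}\in[\tfrac12,9]\;\Big|\;\text{the entry is a word}\Big).\tag{14}$$

Let $Z^0$ be the contribution of the cube and the origin to $Z_\gamma(y)$. The odds $b/(1-b)$ are a sum over words, in which a word $x$ of book $J$ contributes

$$\omega_J(x)=\frac{k(x)}{nN_J},\qquad k(x)=\frac{\pi e^{\langle x,y\rangle-\gamma d/2}}{Z^0}.$$

For uniform $x$ we have $\mathbb E_xk(x)\le1/10$.

Now average (14) over the words. The book of the chosen word is uniform, and it is independent of that word's value and of $Y(\gamma)$. Since $\omega_J$ halves when $J$ increases by one, the chosen word contributes an amount in $[1/4,9]$ with probability at most $6/n$.

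Otherwise, the event in (14) requires that $\min(\omega,1)$, summed over the other words, exceeds $1/4$. Given $Y(\gamma)$ and the chosen entry, these summands are independent. Their total mean is at most $1/10$. Their total variance is at most

$$\sum_JN_J\,\mathbb E_x\min(\omega_J^2,1)=\frac1n\,\mathbb E_x\Big[k(x)\sum_J\min(\omega_J,1/\omega_J)\Big]\le\frac4{10n}.$$

By Chebyshev's inequality this case has probability at most $18/n$. The average of $\Psi(\gamma)$ over the words is therefore at most $72\pi/n$.

It remains to find words that work at all times. We have $\Psi(0)=0$, and for $\gamma>0$,

$$\Psi=\int(p^w+p^0)\,\psi\Big(\frac{p^w}{p^w+p^0}\Big).$$

The integrand is Lipschitz in $p^w$. Changing one word therefore changes $\Psi$ by at most a constant times that word's mass. The Efron-Stein inequality gives $\operatorname{Var}\Psi(\gamma)\le C\pi^22^{-n}$.

For large $n$, Chebyshev's inequality and a union bound provide words with $\Psi(i/n^2)\le73\pi/n$ for all $0\le i\le n^2$. By (13) and Itô's formula, $\Psi$ is Lipschitz in $\gamma$ with constant $Cd\pi$. Since $d=An$, the first bound follows. $\square$

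*proof of Proposition 4.* Let $\theta\le1$ be a small absolute constant and put $n=\lfloor\theta S/(4A)\rfloor$. Then $d\le S$, the diameter is $2\sqrt d\le M$, and $4d/T\le\theta$.

Choose a rational $\pi\in[n\varepsilon^2/(2C_1),\,n\varepsilon^2/C_1]$. For small $c$ and large $C$, the hypotheses ensure that $n$ is large and $2^{-n}\le\pi\le1/11$. Take the words from Lemma 2. By (3),

$$\mathcal E\le11\pi d/(2T)\le2\theta\pi.\tag{15}$$

**Classes and label network.** Put three quarters of the copies of each word in class 1, together with one quarter of the copies of every other entry. The rest form class 2. Then $a^1=1/4+b/2$. Define

$$\hat a^1=a^1+2a^1(1-a^1)\varphi(b),\qquad\varphi=\tfrac12\mathbf 1_{[1/2,7/8]}.$$

All label probabilities are at least $1/16$, and Lemma 2 gives Assumption 2.

**Wrong labels with exact class kernels.** Let $P$ be the exact law of the states. Let $\hat P$, with expectation $\hat{\mathbb E}$, use the kernels $\hat P_j=\sum_l\hat a^lP_j^l$. Write $b_j$ for the value of $b$ at $(\gamma_j,Y_j)$, and set

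$$D_j=b_{j+1}-b_j,\qquad v_j=\mathbb E_P[D_j^2\mid Y_j].$$

By Bayes' rule, $dP_j^l/dP_j$ is the ratio of the new value of $a^l$ to the old one. Hence

$$\frac{d\hat P_j}{dP_j}=1+\varphi(b_j)D_j\in[\tfrac12,\tfrac32].$$

In particular, $\hat{\mathbb E}[D_j\mid Y_j]=\varphi(b_j)v_j\ge0$. Define the total gain

$$G=\hat{\mathbb E}b_T-\pi=\sum_j\hat{\mathbb E}[\varphi(b_j)v_j].$$

Bounding each one-step KL by $\chi^2$ gives $\mathrm{KL}(\hat P\|P)\le G/2$.

Let $\Lambda_j$ be the likelihood ratio of $\hat P$ to $P$ up to step $j$, and let $\tau$ be the first $j$ with $\Lambda_j>e^3$. The function $x\log x-x+1$ is convex and nonnegative, and it exceeds $2x$ for $x>e^3$. Applying it to the stopped $P$-martingale $\Lambda$ gives the first of the following bounds. Lemma 2 then gives the second:

$$\hat P(\tau\le T)\le G/4,\qquad\hat{\mathbb E}[b_T(1-b_T)]\le G/4+e^32^{-n}\pi.\tag{16}$$

**The gain is of order $\pi$.** By (13), the quadratic variation of $b$ over one step is at most $\theta$. The Burkholder-Davis-Gundy inequality therefore gives $\mathbb E_P[D_j^4\mid Y_j]\le C\theta v_j$. Since $b_j$ is a nonnegative $\hat P$-submartingale,

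$$\sum_j\hat{\mathbb E}v_j\le2\sum_j\hat{\mathbb E}D_j^2\le2\hat{\mathbb E}b_T^2\le2(\pi+G).$$

Define $f$ by $f(0)=f'(0)=0$ and $f''=\mathbf 1_{[5/8,3/4]}$. On $[0,1]$ we have $0\le f'\le1/8$ and $f(b)\ge\frac5{128}b-b(1-b)$. Also

$$f(b+D)-f(b)-f'(b)D\le\varphi(b)D^2+32D^4.$$

Indeed, the left side is at most $D^2/2$, and it vanishes when $b\notin[1/2,7/8]$ and $|D|<1/8$.

Sum this inequality along the trajectory. Using $f(\pi)=0$ and (16), we get

$$\tfrac5{128}\pi-\tfrac14G-e^32^{-n}\pi\le\hat{\mathbb E}f(b_T)\le\tfrac18G+\tfrac32G+C\theta(\pi+G).$$

For small $\theta$ and large $n$, this implies $G\ge\pi/100$.

**Return to Gaussian kernels.** Let $\hat Q$ be the law of the states of the actual sampler. Let $\tilde P$ use the kernels of $\hat P$ before $\tau$ and those of $\hat Q$ from $\tau$ onward. By (16),

$$\mathbb E_{\tilde P}b_T\ge\pi+\tfrac34G\ge1.007\,\pi.$$

Before $\tau$ we have $\Lambda_j\le e^3$, and $\hat a^l\le4a^l$ always holds. The chain rule, convexity and (15) give

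$$\mathrm{KL}(\tilde P\|\hat Q)\le4e^3\mathcal E\le8e^3\theta\pi.$$

For $0\le F\le1$, the triangle inequality in $L^2$ gives $|\sqrt{\mathbb E_\mu F}-\sqrt{\mathbb E_\nu F}|\le H(\mu,\nu)$. Apply this twice to $b_T$, which is a function of the output and has mean $\pi$ under $p$:

$$H(p,\hat q)\ge\big(\sqrt{1.007}-1-\sqrt{8e^3\theta}\big)\sqrt\pi\ge0.002\sqrt\pi$$

for small $\theta$. Thus $\mathrm{KL}(p\|\hat q)\ge4\cdot10^{-6}\pi\ge cS\varepsilon^2$. By (15), a sufficiently small absolute $\theta$ also gives $\mathcal E\le\mathrm{KL}(p\|\hat q)/100$. $\square$

## A.5 PROOF OF PROPOSITION 5

**Lemma 3** *There are absolute constants $c_0,c_1\in(0,1)$ such that the following holds for all large $u$. Let $n=\lfloor c_0ue^{u^2/2}\rfloor$, and let $g_1,\dots,g_n$ be jointly Gaussian standard variables with correlations at most $1/(2u^2)$ in absolute value. With probability at least $c_1$, some index $i$ satisfies*

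$$g_i\in[u,u+1/u],\qquad\sum_{k\ne i}e^{4u(g_k-u)}\le1/9.\tag{17}$$

*proof.* The first condition has probability at least $ce^{-u^2/2}/u$. Condition on such a value of $g_i$. Each other $g_k$ then has mean at most $1/u$ and variance at most $1$. For $u/2\le t\le u$, the Gaussian tail bound gives

$$\Pr(g_k>t\mid g_i)\le Ce^{-t^2/2}/u\le Ce^{-u^2/2}e^{u(u-t)}/u.$$

Consequently,

$$\mathbb E\big[\min(1,e^{4u(g_k-u)})\mid g_i\big]=\int_{-\infty}^u4ue^{4u(t-u)}\Pr(g_k>t\mid g_i)\,dt\le e^{-2u^2}+Ce^{-u^2/2}/u.$$

The sum of these expectations over $k$ is at most $Cc_0$. For small $c_0$, Markov's inequality shows that the second condition has conditional probability at least $1/2$. The events (17) are disjoint for different $i$, so their probabilities add. $\square$

*proof of Proposition 5.*

**The data.** Write $T=T_0$, $\Delta=1/T$ and

$$u=\sqrt{6T\log(1/\varepsilon)},\qquad R=10u.$$

Then $e^{-\Delta u^2/2}=\varepsilon^3$, and $u\le\varepsilon^{-2}$ for large $T$.

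Take $n$ from Lemma 3 and unit vectors $e_1,\dots,e_n$ with $|\langle e_i,e_k\rangle|\le1/(2u^2)$ for $i\ne k$. By Hoeffding's inequality and a union bound, normalized random sign vectors provide these in dimension $O(u^6)$.

Class 1 consists of copies of the origin. Class 2 is uniform on the points $Re_i$ and has rational total mass $0<\pi\le\varepsilon^2/R^2$. The diameter is at most $2R=M$, and (3) gives $\mathcal E\le\varepsilon^2$ on every deterministic grid.

**The label network.** Call $y$ *flagged* at time $\gamma\ge1/2$ if

$$\max_i\langle e_i,y\rangle\ge(1+\Delta/2)u\sqrt\gamma.$$

The probability that $B(\gamma)$ is flagged is at most $ne^{-(1+\Delta)u^2/2}/u\le\varepsilon^3$.

For $\gamma<1/2$, the network gives class 2 probability $0$. For $\gamma\ge1/2$, it gives class 2 probability $1$ at flagged states and $\varepsilon/2$ elsewhere. The true probability of class 2 has mean $\pi$. The mean squared error is therefore at most $\varepsilon^2/4+\varepsilon^3+2\pi<\varepsilon^2$ at every time.

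**A favorable event for the noise.** Drive (1) by a Brownian motion, with $B_j=B(\gamma_j)$. Draw labels using independent uniform variables $V_j$, choosing class 2 when $V_j$ is below its predicted probability. Let $\tau$ be the first $j$ with $\gamma_j\ge1/2$ and $V_j<\varepsilon/2$. It is independent of $B$, and

$$\Pr(\tau\le3T/4)\ge1-(1-\varepsilon/2)^{\lfloor T/4\rfloor}\ge cT\varepsilon.\tag{18}$$

Fix $j$ with $\gamma_j\in[1/2,3/4]$, and put $\lambda=u/\sqrt{\gamma_j}$. Consider four conditions on $B$:

1. The variables $g_k=\langle e_k,B_j\rangle/\sqrt{\gamma_j}$ satisfy (17) for some $i$.
2. $B$ is not flagged at any grid time.
3. For that $i$, every later increment satisfies $\langle e_i,B_{r+1}-B_r\rangle\ge-\Delta u$, where $j\le r<T$.
4. For all $j<r\le T$, we have $\sum_ke^{\lambda\langle e_k,B_r\rangle}\le\varepsilon^{-2}ne^{\lambda^2\gamma_r/2}$.

Condition 1 has probability at least $c_1$. Conditions 2 and 3 each remove at most $T\varepsilon^3$; for condition 3 we use that $i$ is determined by $B_j$. By Markov's inequality, condition 4 removes at most $T\varepsilon^2$. All four therefore hold with probability at least $c_1-3\varepsilon\ge c_1/2$.

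Since $R\ge\lambda$, monotonicity of $\ell^p$ norms and condition 4 give, for $1\le s\le T-j$,

$$\frac1R\log\sum_ke^{R\langle e_k,B_{j+s}\rangle}\le u\sqrt{\gamma_j}+\frac{\log(u/\varepsilon^2)}\lambda+\frac{\lambda s\Delta}2\le u\sqrt{\gamma_j}+2s\Delta u.\tag{19}$$

**One wrong label determines the output.** Assume the four conditions and $\tau=j$. Only class 1 is drawn before step $j$, so $Y_j=B_j$. We claim that, at every step from $j$ onward, class 2 is drawn and $Re_i$ has posterior weight at least $0.9$ within that class.

The weights within class 2 are proportional to $e^{R\langle e_k,y\rangle}$. At step $j$, the claim follows from the definition of $\tau$, from (17), and from $R\sqrt{\gamma_j}\ge4u$.

Suppose the claim holds at steps $j,\dots,j+s-1$. Each class mean used at these steps has inner product at least $0.8R=8u$ with $e_i$, and at most $0.2R=2u$ with every other $e_k$. Condition 3 and (19) give

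$$\langle e_i,Y_{j+s}\rangle\ge u\sqrt{\gamma_j}+7s\Delta u,\qquad\frac1R\log\sum_{k\ne i}e^{R\langle e_k,Y_{j+s}\rangle}\le u\sqrt{\gamma_j}+4s\Delta u.\tag{20}$$

The total weight of the other points is thus at most $e^{-3Rs\Delta u}\le1/9$ times the weight of $Re_i$. Moreover,

$$(1+\Delta/2)u\sqrt{\gamma_{j+s}}\le u\sqrt{\gamma_j}+2s\Delta u.$$

So $Y_{j+s}$ is flagged and class 2 is drawn again. This proves the claim.

Taking $s=T-j$ in (20) gives $\langle e_i,Y_T\rangle\ge u/\sqrt2+7u/4>2u$. Let $F=\{y:\max_k\langle e_k,y\rangle\ge2u\}$. By (18) and the independence of $\tau$ and $B$, we have $\hat q(F)\ge c'T\varepsilon$.

Every point of $F$ is flagged at time $1$, so $p(F)\le\pi+\varepsilon^3\le\varepsilon^2\le\varepsilon/T$. For large $T$, it follows that $\mathrm{TV}(p,\hat q)\ge c'T\varepsilon/2$. $\square$
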